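\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RIP}{\mathrm{RIP}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Restricted Isometry for Coded Apertures and Keyed Exposures by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmany, Marcia, and Willett showed that a camera which convolves $B$ frames of $n$ pixels with random masks, adds the results, and subsamples has the Restricted Isometry Property of order $s$ with $O(s^2\log(nB))$ measurements. Their proof sorts the entries of a Gram matrix into several types and splits the dependent sums into independent parts. This paper gives a proof with no sorting and no splitting. Each mask element enters at most two terms of any Gram entry, so the Cauchy--Schwarz inequality can take the place of independence. One calculation then covers all entries, any number of frames, any fixed sampling pattern, and all sub-Gaussian masks. No concentration theorem is assumed. For binary masks, the exponent in the failure probability improves by a factor of four.
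\end{abstract}

\begin{IEEEkeywords}
Coded apertures, keyed exposures, restricted isometry, circulant matrices, Finner's inequality
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing is easiest to analyze when the entries of the sensing matrix are independent. A coded aperture camera does not fit this model. Every detector sees a shifted copy of one mask, so the same random numbers recur throughout the matrix. With a keyed exposure, the mask also changes while the detectors collect light, and several such matrices are placed side by side.

Harmany, Marcia, and Willett \cite{HMW} introduced this Coded Aperture Keyed Exposure (CAKE) system and established the Restricted Isometry Property (RIP) for it. The difficulty in their theorem is the dependence caused by the recurring mask elements. We show that it can be handled without working out which terms depend on which.

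\subsection{Problem Formulation}

Index the $n=n_1n_2$ pixels of a frame by $\Gamma=\mathbb{Z}_{n_1}\times\mathbb{Z}_{n_2}$, and fix a set $\Omega\subseteq\Gamma$ of $m\ge1$ detector positions. For $t=1,\ldots,B$, frame $f_t$ is circularly convolved with a mask $h_t=\xi_t/\sqrt m$. The $nB$ \emph{mask elements} $\xi_t(k)$ are independent copies of a real random variable $\xi$ with mean zero and variance one. The noiseless observation $Af$ is the restriction of $\sum_t h_t*f_t$ to $\Omega$. Thus $A=[A_1\cdots A_B]$ is the $m\times nB$ matrix
\begin{equation}\label{eq:A}
A_{l,(t,k)}=\frac{\xi_t(l-k)}{\sqrt m},\qquad l\in\Omega,\quad k\in\Gamma .
\end{equation}
In \cite{HMW}, $\Omega$ is a regular grid with one point in each $d_1\times d_2$ block. With $d=d_1d_2$, the scale $1/\sqrt m$ equals the scale $\sqrt{d/n}$ used there.

We need only one feature of \eqref{eq:A}, which can be read off from the formula:
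\begin{quote}
\emph{No mask element occurs twice in one row of $A$, or twice in one column.}
\end{quote}

\subsection{Contributions}

We give a short, self-contained proof of the CAKE theorem \cite[Thm.~4]{HMW}, which includes the snapshot theorem \cite[Thm.~2]{HMW}. It covers the binary masks treated in \cite{HMW}, and also the uniform and Gaussian masks for which an extension is asserted there.

The plan of bounding every Gram entry and taking a union bound comes from Haupt \emph{et al.}\ \cite{HBRN} and is also that of \cite{HMW}. What changes is the bound on an entry, where those proofs do their work. We obtain it from an elementary case of an inequality of Finner \cite{Finner}, proved below in a few lines. Neither that inequality nor its use for tail bounds is new. Our contribution is to observe that it removes the whole case analysis for these sensing matrices. We know of no earlier proof of their RIP along these lines.

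\subsection{Organization of the Paper}

Section~\ref{sec:background} reviews earlier proofs and defines the RIP. Sections~\ref{sec:snapshot} and~\ref{sec:video} state the results for one frame and for several frames. Appendix~\ref{app:proof} proves both and is complete by itself for binary masks. Appendix~\ref{app:scalar} checks the one scalar estimate needed for other masks.

\section{Background}\label{sec:background}

\subsection{Random Convolution Matrices}\label{sec:earlier}

Bajwa \emph{et al.}\ \cite{BHRWN} proved the RIP for random Toeplitz matrices by using equitable graph colorings to form groups of independent rows. Haupt \emph{et al.}\ \cite{HBRN} obtained the rate $s^2\log n$ by an elementary argument. They reduce to the Gram entries by Ger\v{s}gorin's theorem, split each dependent sum into sums of independent terms, and apply a tail bound to each part. The proof in \cite{HMW} adapts this method to \eqref{eq:A}. It is the simplest previous proof of which we are aware.

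For circular convolution the splitting needs care. The proof in \cite{HMW} asserts a partition into two sums of $m/2$ independent terms, but does not construct it. When $n=m=3$, one of the sums to be split has the form
\[
\xi(0)\xi(1)+\xi(1)\xi(2)+\xi(2)\xi(0).
\]
For binary masks the two parts must have unequal sizes. For uniform or Gaussian masks three parts are needed, since the squares of any two terms have covariance $\E\xi^4-1>0$. These points can be repaired, at the cost of further cases.

Other approaches use stronger tools. For a single one-dimensional convolution, Rauhut \cite{Rauhut} obtained the rate $s^2\log^2 n$ by decoupling and Khintchine inequalities. Krahmer, Mendelson, and Rauhut \cite{KMR} obtained $s\log^2 s\log^2 n$ by chaining. The latter rate is better for large $s$, and we do not reprove it.

\subsection{Sums with Limited Overlap}

Finner \cite{Finner} extended H\"older's inequality to products of functions that depend on overlapping sets of independent variables. His proof integrates out one variable at a time, in the tradition of the Loomis--Whitney inequality \cite{LW}. Lemma~\ref{lem:cs} below is a special case, with that same proof.

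Gavinsky \emph{et al.}\ \cite{GLSS} used entropy to prove a Chernoff bound for \emph{read-$k$} families, in which each variable affects at most $k$ summands. Pelekis, Ramon, and Wang \cite{PRW} describe how such bounds follow from Finner's inequality, crediting Ramon, Wang, and Guo. For binary masks, our estimate \eqref{eq:tail} is an instance of the read-$2$ bound. Up to constants, one could also deduce it from the bounded differences inequality \cite{McD} for bounded masks, or from the Hanson--Wright inequality \cite{RV}. Each of these routes leaves the dependence to a quoted theorem. We assume none of them.

\subsection{Compressed Sensing}

\begin{definition}[Restricted Isometry Property \cite{CT}]
Let $s\ge1$ be an integer and let $0<\delta<1$. A matrix $A$ is $\RIP(s,\delta)$ if
\[
\bigl|\,\|Af\|_2^2-\|f\|_2^2\,\bigr|\le\delta\|f\|_2^2
\]
for every real vector $f$ with at most $s$ nonzero entries.
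\end{definition}

\section{Coded Apertures for a Single Frame}\label{sec:snapshot}

When $B=1$, the matrix \eqref{eq:A} consists of $m$ rows of a block-circulant matrix with circulant blocks. We call the mask \emph{binary} if $\xi=\pm1$ with equal probability.

\begin{theorem}[Snapshot Sensing]\label{thm:snapshot}
Let $B=1$ and let the mask be binary. For every $s\ge1$ and $0<\delta<1$, the matrix $A$ is $\RIP(s,\delta)$ with probability exceeding
\[
1-2n^2\exp\Bigl(-\frac{\delta^2m}{4s^2}\Bigr).
\]
\end{theorem}

\begin{remark}
The bound obtained in \cite{HMW} has $16$ in place of $4$ and is stated for a regular grid $\Omega$.
\end{remark}

Theorem~\ref{thm:snapshot} is a special case of the next theorem and needs no separate argument.

\section{Coded Apertures and Keyed Exposures for Video}\label{sec:video}

We call $\xi$ \emph{sub-Gaussian} if $\E e^{\xi^2/K}\le2$ for some $K>0$. Bounded and Gaussian variables have this property.

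\begin{theorem}[CAKE Sensing]\label{thm:cake}
Let $A$ be given by \eqref{eq:A} with $\xi$ sub-Gaussian. There is a constant $c>0$, depending only on the distribution of $\xi$, such that for every $s\ge1$ and $0<\delta<1$ the matrix $A$ is $\RIP(s,\delta)$ with probability exceeding
\begin{equation}\label{eq:main}
1-2n^2B^2\exp\Bigl(-\frac{c\,\delta^2m}{s^2}\Bigr).
\end{equation}
One may take $c=1/4$ for binary masks and $c=1/(32K^2)$ in general.
\end{theorem}

\begin{remark}
Setting $c_2=c\delta^2$ and $c_1=3/c_2$ gives the statement of \cite[Thm.~4]{HMW}. Indeed, \eqref{eq:main} then reads $1-2n^2B^2e^{-c_2m/s^2}$, which is at least $1-2/(nB)$ whenever $m\ge c_1s^2\log(nB)$.
\end{remark}

The proof is in Appendix~\ref{app:proof}. It is the calculation one would make for a matrix with independent entries, with one change: the identity $\E\prod Y_l=\prod\E Y_l$ is replaced by the inequality $\E\prod\sqrt{Y_l}\le\prod\sqrt{\E Y_l}$. Table~\ref{tab:compare} compares it with the splitting proof.

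\begin{table}[t]
\caption{Steps in the two proofs of the CAKE theorem}
\label{tab:compare}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in \cite{HMW} & Appendix~\ref{app:proof}\\
\midrule
Gram entries within a frame & three cases & one estimate\\
Several frames & block argument & same estimate\\
Partition of dependent sums & required & none\\
Hoeffding's inequality & quoted & not used\\
Ger\v{s}gorin's theorem & quoted & not used\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The square roots in effect replace $m$ by $m/2$, and for individual Gram entries this loss can occur. Suppose $\Omega$ is the regular grid and $n_1/d_1$ is even. Put $a=(n_1/2,0)$. In the inner product of columns $(t,0)$ and $(t,a)$, rows $l$ and $l+a$ contribute the same term. This entry is therefore an average of just $m/2$ independent products, and Lemma~\ref{lem:cs} holds for it with equality.
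\end{remark}

\section{Conclusions}

The RIP of the CAKE matrix with $O(s^2\log(nB))$ measurements follows from the absence of repeated mask elements within rows and within columns. The circulant structure, the sampling grid, and the division into frames play no other part. The same proof therefore applies to any fixed arrangement of independent copies of $\xi$ with this property, including Toeplitz and Hankel matrices and convolutions in any dimension.

\appendices

\section{Proof of the RIP for Snapshot and CAKE Sensing}\label{app:proof}

\begin{lemma}[A case of Finner's inequality]\label{lem:cs}
Let $Y_1,\ldots,Y_m$ be nonnegative integrable functions of independent random variables $X_1,\ldots,X_r$. If each $X_j$ is an argument of at most two of these functions, then
\[
\E\prod_l\sqrt{Y_l}\le\prod_l\sqrt{\E Y_l}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\E_j$ denote the average over $X_j$ alone. At most two factors involve $X_j$, so the Cauchy--Schwarz inequality gives
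\[
\E_j\prod_l\sqrt{Y_l}\le\prod_l\sqrt{\E_jY_l}.
\]
Averaging introduces no new arguments, so the functions $\E_jY_l$ again satisfy the hypothesis. Apply this step for $j=1,\ldots,r$ in turn.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:snapshot} and~\ref{thm:cake}]
Let $\xi'$ be an independent copy of $\xi$. Choose $v>0$ so that both $Z=\xi\xi'$ and $Z=\xi^2-1$ satisfy
\begin{equation}\label{eq:scalar}
\E e^{\theta Z}\le e^{v\theta^2/2}\qquad\text{for }|\theta|\le1/v.
\end{equation}
For binary masks $v=1$ works, because $Z$ is a fair sign or zero and $\cosh\theta\le e^{\theta^2/2}$. In general $v=8K^2$ works, by Appendix~\ref{app:scalar}.

Put $\Delta=A^TA-I$ and fix columns $p$ and $q$, possibly equal. Then
\[
m\Delta_{p,q}=\sum_{l\in\Omega}Z_l,\qquad Z_l=mA_{l,p}A_{l,q}-I_{p,q}.
\]
No row repeats a mask element, so each $Z_l$ is distributed as $\xi\xi'$ or as $\xi^2-1$. No column repeats a mask element, so each element enters at most two of the $Z_l$, once through column $p$ and once through column $q$. For $|\theta|\le1/v$, Lemma~\ref{lem:cs} and \eqref{eq:scalar} therefore give
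\[
\E e^{\theta m\Delta_{p,q}/2}
=\E\prod_l\sqrt{e^{\theta Z_l}}
\le\prod_l\sqrt{\E e^{\theta Z_l}}
\le e^{mv\theta^2/4}.
\]
Set $u=\delta/s<1$. Markov's inequality with $\theta=\pm u/v$ yields
\begin{equation}\label{eq:tail}
\Prob(|\Delta_{p,q}|>u)<2\,\frac{e^{mu^2/(4v)}}{e^{mu^2/(2v)}}=2e^{-mu^2/(4v)},
\end{equation}
where the inequality is strict because the exponential is positive.

There are $n^2B^2$ pairs $(p,q)$. Hence, with probability exceeding \eqref{eq:main} for $c=1/(4v)$, every entry of $\Delta$ has absolute value at most $u$. On this event, every $f$ with at most $s$ nonzero entries satisfies
\[
\bigl|\,\|Af\|_2^2-\|f\|_2^2\,\bigr|
=|f^T\Delta f|\le u\|f\|_1^2\le us\|f\|_2^2,
\]
by Cauchy--Schwarz once more. Since $us=\delta$, this is the RIP.
\end{IEEEproof}

\section{Proof of the Scalar Bound for Sub-Gaussian Masks}\label{app:scalar}

This standard estimate involves only the distribution of $\xi$, and not the matrix $A$.

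\begin{IEEEproof}[Proof of \eqref{eq:scalar} with $v=8K^2$]
Jensen's inequality gives $e^{1/K}\le\E e^{\xi^2/K}\le2$, and in particular $K>1$. Since $|\xi\xi'|\le\xi^2+(\xi')^2$ and $|\xi^2-1|\le\xi^2+1$, both choices of $Z$ satisfy $\E e^{|Z|/K}\le4$. Both also have mean zero. Thus, for $|\theta|\le1/K$,
\begin{align*}
\E e^{\theta Z}
&\le1+K^2\theta^2\sum_{j\ge2}\frac{\E|Z|^j}{K^j\,j!}\\
&\le1+4K^2\theta^2\le e^{4K^2\theta^2}.
\end{align*}
This range of $\theta$ contains $|\theta|\le1/(8K^2)$, as required.
\end{IEEEproof}

\end{document}
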